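# The Worst-Case Error of STAGE Seriation: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

STAGE orders noisy samples of a curve in $\mathbb R^d$ by local PCA on an $r$-neighborhood graph, spectral sign alignment and least squares. Its existing guarantee requires a per-coordinate noise level $\sigma\lesssim d^{-1/2}$. We determine its worst-case Kendall error up to constants, for self-avoiding curves of bounded curvature, sampling densities bounded above and below, and sub-Gaussian noise with concentrated norm. Write $r^2=2d\sigma^2+h^2$ and $w=\sigma^2\sqrt d$. If $h$ is small, $h^2$ dominates the noise fluctuations of the squared distances, and the sample is large enough, the error has order $\sigma+hw+w^2/h^3$. The lower bound uses plane curves in isotropic Gaussian noise. When $\sigma$ and $n$ are powers of $d$, with $\sigma\ll d^{-1/4}$ and $n\gg d/\sigma$, and the constant defining the class is large enough, the best deterministic radius has error of order $\sigma+\sigma^{5/2}d^{5/8}$. In this regime STAGE attains the unavoidable error $\sigma$ up to $\sigma=d^{-5/12}$, and no further.

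## 1 Problem Formulation

We use the model of *Trajectory Seriation via Spectral Tangent Alignment and Global Embedding*, called the STAGE paper below. An unknown curve $\gamma:[0,\ell]\to\mathbb R^d$, with $d\ge2$, is parameterized by arc length. One observes

$$x_i=\gamma(\theta_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $\theta_i$ are i.i.d. with density $f$, and the $\varepsilon_i$ are i.i.d. and independent of them. A score vector $y\in\mathbb R^n$ is judged by

$$\tau(y,\theta)=\binom n2^{-1}\sum_{i<j}\operatorname{sgn}(y_i-y_j)\operatorname{sgn}(\theta_i-\theta_j).$$

Reversing the curve does not change the data, so the loss is $1-|\tau|$.

The STAGE paper proves an upper bound on the loss of its algorithm. We ask how far that bound can be improved, and how much noise the algorithm tolerates before it loses accuracy.

## 2 Overview of Related Work and Our Results

### 2.1 Guarantees for Seriation of Point Clouds

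Theorem 1 of the STAGE paper treats curvature at most $\kappa$ and noise bounded by $\rho$, and requires $3\sigma\sqrt d\le r\ll1/\kappa$. At a fixed radius its bound is at least of order

$$\big(\kappa r^2+\rho+\sqrt{d/n}\big)^{2/3}.$$

This does not vanish on a fixed curved trajectory, even without noise. For isotropic noise, $\rho$ is at least of order $\sigma\sqrt d$.

Spectral seriation (Atkins et al., 1998) has been analyzed on noisy trajectories by Khoo et al. (2024) and Wu et al. (2026). Warren et al. (2025) prove consistency of seriation by principal curves. Lo and Khoo (2024) give a sample-complexity lower bound for estimating a curve in large noise. We know of no earlier lower bound specific to STAGE.

### 2.2 Neighborhoods in High-Dimensional Noise

High-dimensional noise adds about $2d\sigma^2$ to every squared distance (El Karoui, 2010). Little et al. (2017) analyze local PCA by correcting the radius for this shift and comparing noisy neighborhoods with clean ones. We use both ideas. Kaslovsky and Meyer (2014) bound the tangent error of local PCA. The tendency of points with small norm to acquire many neighbors is known as hubness (Radovanović et al., 2010).

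### 2.3 Our Approach: Separating Smooth Bias from Fluctuation

The STAGE paper bounds the mean squared error of the embedding and converts it to a rank error. But a bias that varies slowly along the curve creates no inversions. We show that the curvature bias is of this kind, apart from the effect of points near the boundary of each neighborhood. These boundary points cause two errors, and we construct an example attaining each.

Our proof keeps the Perron–Frobenius argument of the STAGE paper for the signs. It localizes the least-squares step by the hole-filling method of Widman (1971).

## 3 The STAGE Algorithm

Write $i\sim j$ if $\|x_i-x_j\|\le r$. Let $N_i=\{j:j\sim i\}$, which contains $i$, and let $d_i=|N_i|$.

1. **Tangents.** Compute the mean $\widehat\mu_i$ and covariance $\widehat\Sigma_i$ of $\{x_j:j\in N_i\}$. Let $\widehat v_i$ be a unit top eigenvector of $\widehat\Sigma_i$.
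2. **Signs.** Let $\widehat s$ be the sign vector of a top eigenvector of the matrix with entries $\langle\widehat v_i,\widehat v_j\rangle1\{i\sim j\}$.
3. **Embedding.** Put $W_{ij}=\frac12(\widehat s_i\widehat v_i+\widehat s_j\widehat v_j)^\top(x_j-x_i)$. Let $\widehat y$ be the minimum-norm minimizer of $\sum_{i\sim j}(y_j-y_i-W_{ij})^2$.
4. **Order.** Sort $\widehat y$.

On a connected graph, Step 3 gives the centered solution used in the STAGE paper. The minimum-norm rule also defines the algorithm on disconnected graphs.

## 4 Theoretical Analysis

One constant $K\ge1$ controls the class of instances.

**Assumption 1.** *The length $\ell$ and the values of $f$ lie in $[1/K,K]$. Moreover $\|\gamma''\|\le K$, and $\|\gamma(s)-\gamma(t)\|\ge|s-t|/K$ for all $s,t$.*

**Assumption 2.** *The noise has mean zero. It satisfies $\|u^\top\varepsilon\|_{\psi_2}\le K\sigma$ for every unit vector $u$, and $\big\|\,\|\varepsilon\|-\sigma\sqrt d\,\big\|_{\psi_2}\le K\sigma$.*

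Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Assumption 2 covers independent sub-Gaussian coordinates of variance $\sigma^2$, including $N(0,\sigma^2I_d)$ (Vershynin, 2018, Theorem 3.1.1 and Lemma 3.4.2).

**Assumption 3** (with constant $c_0$). *The radius is $r^2=2d\sigma^2+h^2$, where*

$$0<h\le c_0,\qquad \sigma^2\big(\sqrt{d\log n}+\log n\big)\le c_0h^2,\qquad d+\log n\le c_0nh.$$

Thus $h$ is the effective radius along the curve. The typical fluctuation of $\|\varepsilon\|^2$ is at most of order

$$w=\sigma^2\sqrt d.$$

**Theorem 1** (Upper bound). *For every $K$ there are $c_0,C>0$ such that, under Assumptions 1–3,*

$$\mathbb E\big[1-|\tau(\widehat y,\theta)|\big]\le C\Big(\sigma+hw+\frac{w^2}{h^3}+\frac{\log n}n\Big).$$

**Theorem 2** (Matching lower bound). *There are absolute constants $K_*,c_*,c>0$ with the following property. Suppose Assumption 3 holds with constant $c_*$, and $n\sigma\ge\log n$. Then there are a plane curve and a density, satisfying Assumption 1 with $K=K_*$, for which noise $N(0,\sigma^2I_d)$ gives*

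$$\mathbb E\big[1-|\tau(\widehat y,\theta)|\big]\ge c\Big(\sigma+hw+\frac{w^2}{h^3}\Big).$$

Let $\mathcal R_K(r)$ be the supremum of the expected loss at radius $r$ over all instances satisfying Assumptions 1 and 2. The next result covers every deterministic radius, including those that violate Assumption 3.

**Theorem 3** (The best radius). *Fix $\alpha>0$ and $\alpha'>1+\alpha$. Let $\sigma=d^{-\alpha}$, $n=\lceil d^{\alpha'}\rceil$ and $d\to\infty$.*

*(i) If $\alpha>1/4$ and $K\ge K_0(\alpha,\alpha')$, then*

$$\inf_{r>0}\mathcal R_K(r)\asymp\sigma+\sigma^{5/2}d^{5/8}.$$

*This order is attained at $r^2=2d\sigma^2+\sigma d^{1/4}$.*

*(ii) If $\alpha\le1/4$, $0<\epsilon<1$ and $K\ge K_0(\epsilon,\alpha')$, then $\inf_{r>0}\mathcal R_K(r)\gtrsim d^{-\epsilon}$.*

The proofs are in Appendices A, B and C.

### 4.1 Interpretation of the Results

**Curvature creates no error floor.** Without noise, a small fixed radius gives error $O(\log n/n)$ on every curve in the class, once $n/d$ is large enough.

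**The dependence on small noise is linear.** The STAGE paper requires $r\ge3\sigma\sqrt d$. For such radii, under Assumption 3, both $hw$ and $w^2/h^3$ are at most $\sigma$. The error is then $O(\sigma+\log n/n)$. No method can improve on the order $\sigma$ (Appendix B).

**The improvement stops at $d^{-5/12}$.** In the setting of Theorem 3:

| Noise level $\sigma=d^{-\alpha}$ | Worst-case error at the best radius |
|---|---|
| $\alpha\ge5/12$ | of order $\sigma$, optimal among all methods |
| $1/4<\alpha<5/12$ | of order $\sigma^{5/2}d^{5/8}$, polynomially larger than $\sigma$ |
| $0<\alpha\le1/4$ | no polynomial rate of decay holds for all $K$ |

## 5 The Two Hard Instances

Both instances are graphs $(t,g(t),0,\dots,0)$, $t\in[0,1]$, observed in Gaussian noise. Put

$$q_i=\|\varepsilon_i\|^2-d\sigma^2,\qquad Q_i=q_i/w.$$

The variable $Q_i$ is approximately $N(0,2)$ and carries no information about the order. It does, however, change the effective radius at $x_i$ by about $-wQ_i/(2h)$. Each instance turns this change into an error in $\widehat y_i$.

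### 5.1 A Segment with an Oscillating Density

Take $g=0$, and let $t$ have density proportional to $1+\frac12\sin\nu t$, where $\nu=2h/w$.

A point near the boundary of $N_i$ is more likely to be included when its noise is aligned with $\varepsilon_i$. If the density differs at the two ends of the neighborhood, this selection tilts $\widehat v_i$ along $\varepsilon_i$. The score acquires the term

$$\frac{3}{4e^3}\,\frac{w^2}{h^3}\cos(\nu t_i)\sin(\nu h-Q_i).$$

### 5.2 A Sine Wave

Let $t$ be uniform and $g(t)=a\sin\omega t$, where $\omega=k/h$ and $a=\omega^{-2}$. Here $k\in\frac\pi2+2\pi\mathbb N$ is a large absolute constant. The curvature is at most 1.

The slope fitted to the wave depends on where the neighborhood ends. The score acquires the term

$$-\frac{3}{8k^4}\,hw\sin(2\omega t_i)\,Q_i.$$

On both instances, sorting the first coordinate has error $O(\sigma)$. The additional error is created by the algorithm.

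## 6 Discussion and Limitations

**Choice of graph and radius.** We analyze the $r$-neighborhood algorithm, as does the theorem in the STAGE paper. The nearest-neighbor variant used in its experiments is not covered. Our hard instances depend on $r$, so the lower bounds do not cover a radius selected from the data.

**Choice of class.** The first instance uses a rapidly oscillating density. The STAGE paper permits this, but smoother densities may give different exponents. Our noise class neither contains nor is contained in that paper's class of bounded noise.

**Very small radii.** For radii too small for the second inequality of Assumption 3, Theorem 3 uses a mixture of two isotropic Gaussians. We do not determine the error for a single Gaussian at those radii.

## 7 Conclusion

Over the class studied here, the error of STAGE is governed by three terms: the unavoidable $\sigma$, a curvature term $hw$, and a selection term $w^2/h^3$. Each is attained by a plane curve in Gaussian noise. The last two balance at $h=w^{1/4}$, which yields the threshold $\sigma=d^{-5/12}$.

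## References

- *Trajectory Seriation via Spectral Tangent Alignment and Global Embedding.* The STAGE paper.
- J. Atkins, E. Boman, B. Hendrickson (1998). A spectral algorithm for seriation and the consecutive ones problem. *SIAM J. Comput.* 28.
- N. El Karoui (2010). On information plus noise kernel random matrices. *Ann. Statist.* 38.
- D. Kaslovsky, F. Meyer (2014). Non-asymptotic analysis of tangent space perturbation. *Inf. Inference* 3.
- Y. Khoo, X. Tong, W. Wang, Y. Wang (2024). Temporal label recovery from noisy dynamical data. arXiv:2406.13635.
- A. Little, M. Maggioni, L. Rosasco (2017). Multiscale geometric methods for data sets I. *Appl. Comput. Harmon. Anal.* 43.
- P. Lo, Y. Khoo (2024). Method of moments for estimation of noisy curves. arXiv:2410.23220.
- M. Radovanović, A. Nanopoulos, M. Ivanović (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR* 11.
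- R. Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- A. Warren, A. Afanassiev, F. Kobayashi, Y.-H. Kim, G. Schiebinger (2025). Principal curves in metric spaces and the space of probability measures. arXiv:2505.04168.
- K.-O. Widman (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5.
- R. Wu, W. Wang, J. Lv (2026). Generalized Laplacian in spectral seriation on manifold data. arXiv:2611.10494.

## A Detailed Proof of Theorem 1

Implicit constants depend only on $K$, and not on $c_0$ once it is small. Assumption 3 gives $w\le c_0h^2$ and $\sigma\le\sqrt{c_0}\,h$. Put

$$m=nh,\qquad p=\frac w{h^2}+\frac\sigma h+\frac{\log n}m,\qquad \gamma_i=\gamma(\theta_i),\qquad \varrho_{ij}=\|\gamma_i-\gamma_j\|.$$

Define $B_i=\{j:|\theta_j-\theta_i|\le2h\}$ and the clean neighborhoods

$$N^0(s)=\{j:\|\gamma_j-\gamma(s)\|\le h\},\qquad N_i^0=N^0(\theta_i).$$

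Let $\chi_{ij}=1\{j\in N_i\}-1\{j\in N_i^0\}$, so that $\chi_{ii}=0$. For $j\ne i$,

$$i\sim j\iff\varrho_{ij}^2+\xi_{ij}\le h^2,\qquad \xi_{ij}=q_i+q_j-2\varepsilon_i^\top\varepsilon_j+2(\gamma_i-\gamma_j)^\top(\varepsilon_i-\varepsilon_j).\tag{1}$$

For $|t-s|\le10Kh$, the curvature bound shows that $\|\gamma(t)-\gamma(s)\|$ increases with $|t-s|$ at a rate in $[0.9,1]$. Outside this range it exceeds $10h$.

### Preliminary results

**Lemma 1** (Good event). *There is an event $\mathcal E$ of probability $1-O(1/n)$ on which the following hold.*

*(E1) Every interval $I\subset[0,\ell]$ contains $O(n|I|+\log n)$ of the $\theta_j$. It contains at least a constant times $m$ of them if $|I|\ge h/10$.*

*(E2) If $\chi_{ij}\ne0$, then $|\varrho_{ij}-h|\le C\sqrt{c_0}\,h\le h/4$.*

*(E3) For every $i$, $\big\|\sum_{j\in B_i}\varepsilon_j\varepsilon_j^\top\big\|\lesssim m\sigma^2$.*

*Proof.* For (E1), apply Chernoff's bound on a grid of mesh $C\log n/n$.

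Assumption 2 and a union bound give, for all $i\ne j$,

$$|q_i|+|\varepsilon_i^\top\varepsilon_j|\lesssim\sigma^2(\sqrt{d\log n}+\log n),\qquad |(\gamma_i-\gamma_j)^\top(\varepsilon_i-\varepsilon_j)|\lesssim\varrho_{ij}\sigma\sqrt{\log n}.$$

Hence $|\xi_{ij}|\lesssim\sqrt{c_0}\,h(h+\varrho_{ij})$. If $\chi_{ij}\ne0$, then $|\varrho_{ij}^2-h^2|\le|\xi_{ij}|$, which gives (E2).

Finally, condition on the $\theta_j$. Bernstein's inequality on a $1/4$-net of the sphere bounds the norm in (E3) by $C\sigma^2(|B_i|+d+\log n)\lesssim m\sigma^2$. ∎

From now on we work on $\mathcal E$. Write $\mathbb E'X=\mathbb E[X1_{\mathcal E}]$, and write $X=O_1(b)$ if $\mathbb E'|X|\lesssim b$. Lemma 1 implies

$$|\theta_i-\theta_j|\le h/2\ \Longrightarrow\ i\sim j\ \Longrightarrow\ j\in B_i,\tag{2}$$

$$\#\big\{j:\big|\|\gamma_j-\gamma(s)\|-h\big|\le u\big\}\lesssim nu+\log n\qquad(0\le u\le5h).\tag{3}$$

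In particular, the graph is connected and $d_i\asymp m$.

**Lemma 2** (Boundary points). *Let $p_i=m^{-1}\sum_j|\chi_{ij}|$. Then $p_i=O_1(p)$ and $m^{-1}\sum_j|\chi_{ij}\,\varepsilon_i^\top\varepsilon_j|=O_1(pw)$.*

*Proof.* Condition on parameters satisfying (E1), and take $j\in B_i\setminus\{i\}$. The $L^4$ norm of $\xi_{ij}$ is $O(w+\sigma h)=O(h^2p)$. Also $\chi_{ij}\ne0$ forces $|\xi_{ij}|\ge h|\varrho_{ij}-h|$. The Markov and Cauchy–Schwarz inequalities give

$$\mathbb E|\chi_{ij}|\lesssim\Big(1+\frac{|\varrho_{ij}-h|}{hp}\Big)^{-4},\qquad \mathbb E|\chi_{ij}\,\varepsilon_i^\top\varepsilon_j|\lesssim w\Big(1+\frac{|\varrho_{ij}-h|}{hp}\Big)^{-2}.$$

By (3), at most $O(2^lmp)$ indices in $B_i$ have $|\varrho_{ij}-h|\le2^lhp$. Sum over the dyadic ranges $l\ge0$. ∎

Call an index set $A$ a *window at $s$* if

$$\{j:|\theta_j-s|\le h/4\}\subset A\subset\{j:|\theta_j-s|\le3h\}.$$

Thus $N_i$ is a window at $\theta_i$, and $N^0(s')$ is a window at $s$ when $|s-s'|\le h/4$. Let $S_A$ be the covariance of the clean points $\{\gamma_j:j\in A\}$. Let $u_A$ be its unit top eigenvector, oriented along $\gamma'(s)$, and put $u_i=u_{N_i}$.

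**Lemma 3** (Tangents and signs). *For windows $A,A'$ at $s$,*

$$\|u_A-\gamma'(s)\|\lesssim h,\qquad \|u_A-u_{A'}\|\lesssim h\,|A\triangle A'|/m.$$

*The top eigenvalue of $\widehat\Sigma_i$ satisfies $\lambda_i=\|S_{N_i}\|+O(\sigma h)\asymp h^2$. After one global change of sign, the vectors $v_i=\widehat s_i\widehat v_i$ satisfy $\|v_i-u_i\|\lesssim\sigma/h$.*

*Proof.* By (E1), $|A|\asymp m$ and $\operatorname{Var}_A(\theta)\asymp h^2$. Taylor expansion gives

$$S_A=\operatorname{Var}_A(\theta)\gamma'(s)\gamma'(s)^\top+O(h^3).$$

So the eigengap has order $h^2$, and the Davis–Kahan theorem gives the first bound.

Let $P=I-u_Au_A^\top$. The vector $PS_{A'}u_A$ is the covariance over $A'$ of $P(\gamma_j-\gamma(s))=O(h^2)$ and $u_A^\top(\gamma_j-\gamma(s))=O(h)$. The same covariance over $A$ is zero. Therefore $\|PS_{A'}u_A\|\lesssim h^3|A\triangle A'|/m$. Dividing this residual by the eigengap gives the second bound.

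By (E3), $\|\widehat\Sigma_i-S_{N_i}\|\lesssim\sigma h$. So one of $\pm\widehat v_i$ lies within $O(\sigma/h)$ of $u_i$. These choices have positive inner products along every edge. The matrix of Step 2 is therefore conjugate, by a diagonal sign matrix, to a nonnegative irreducible matrix. By the Perron–Frobenius theorem, Step 2 recovers these choices up to a global sign. ∎

The loss ignores the global sign, so we fix it as in Lemma 3.

**Lemma 4** (Alignment with a point's own noise). *Let $\beta_i=v_i^\top\varepsilon_i$. Then $\beta_i=O_1(\sigma+pw/h)$, and*

$$\beta_i=\frac1{d_i\lambda_i}\sum_j\chi_{ij}\,v_i^\top(\gamma_j-\widehat\mu_i)\,\varepsilon_j^\top\varepsilon_i+O_1(\sigma).\tag{4}$$

*Proof.* Put $\pi_j=v_i^\top(x_j-\widehat\mu_i)$. By (E3), $\|\widehat\mu_i-\gamma_i\|\lesssim h$ and $\sum_{B_i}\pi_j^2\lesssim mh^2$. Since $\sum_{N_i}\pi_j=0$, the eigenvector equation gives

$$d_i\lambda_i\beta_i=\sum_{j\in N_i}\pi_j(x_j-\gamma_i)^\top\varepsilon_i=T_1+T_2+T_3+T_4+T_5.$$

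Here $T_5$ is the sum in (4), and

$$T_1=\sum_{N_i}\pi_j(\gamma_j-\gamma_i)^\top\varepsilon_i,\qquad T_2=\sum_j\chi_{ij}(v_i^\top\varepsilon_j)\,\varepsilon_j^\top\varepsilon_i,$$

$$T_3=\sum_{N_i^0\setminus\{i\}}\pi_j\,\varepsilon_j^\top\varepsilon_i,\qquad T_4=\pi_i\|\varepsilon_i\|^2.$$

Cauchy–Schwarz over $B_i\setminus\{i\}$ gives $T_1=O_1(mh^2\sigma)$ and $T_2=O_1(m\sigma w)=O_1(mh^2\sigma)$.

Next, $|T_3|\le\|M_1\varepsilon_i\|+\|M_2\varepsilon_i\|+C|M_3\varepsilon_i|$, where

$$M_1=\sum(\gamma_j-\gamma_i)\varepsilon_j^\top,\qquad M_2=\sum\varepsilon_j\varepsilon_j^\top,\qquad M_3=h\sum\varepsilon_j^\top,$$

with sums over $N_i^0\setminus\{i\}$. Given the parameters, these matrices are independent of $\varepsilon_i$, so $\mathbb E\|M_l\varepsilon_i\|^2\lesssim\sigma^2\mathbb E\|M_l\|_F^2$. Moreover,

$$\mathbb E\|M_1\|_F^2+\mathbb E\|M_3\|_F^2\lesssim mdh^2\sigma^2,\qquad \mathbb E\|M_2\|_F^2\lesssim m^2w^2+mdw^2.$$

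Since $d\le m$, both are $O(m^2h^4)$. Thus $T_3=O_1(mh^2\sigma)$.

Lemma 2 gives $T_5=O_1(mhpw)$, and (E3) gives $|T_4|\lesssim m\sigma^2(h+|\beta_i|)$. As $d_i\lambda_i\asymp mh^2$ and $\sigma/h$ is small, the term containing $|\beta_i|$ can be absorbed on the left. This proves $\beta_i=O_1(\sigma+pw/h)$. In particular $\beta_i=O_1(h)$, so $T_4=O_1(mh^2\sigma)$, and (4) follows. ∎

For an antisymmetric edge function $\Delta$, let $\mathsf P\Delta$ be the centered minimizer of $\sum_{i\sim j}(z_j-z_i-\Delta_{ij})^2$. The map $\mathsf P$ is linear, and $z=\mathsf P\Delta$ satisfies

$$z_i=\operatorname*{avg}_{j\in N_i}(z_j-\Delta_{ij}).\tag{5}$$

Call a vector $z$ *$(\Lambda,b)$-regular* if $n^{-1}\sum_i|z_i-F(\theta_i)|\le b$ for some $\Lambda$-Lipschitz function $F$, which may depend on the data. Both parameters add when vectors are added.

Cut $[0,\ell]$ into equal intervals of length between $h/8$ and $h/4$. Call the corresponding index sets $J_1,J_2,\dots$ *blocks*.

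**Lemma 5** (Least squares acts locally). *Suppose $\sum_{i\in J_l}\sum_{j\sim i}\Delta_{ij}^2\lesssim m^2D^2$ for every block. Then $z=\mathsf P\Delta$ is $(CD/h,CD)$-regular. If $|\Delta_{ij}|\lesssim D$ on every edge, then also $|z_i-z_j|\lesssim D$ whenever $|\theta_i-\theta_j|\le6h$.*

*Proof.* Let $\bar z_l$ be the mean of $z$ on $J_l$, and let $E_l=\sum_{i\in J_l}\sum_{j\sim i}(z_j-z_i)^2$. By (2), edges join blocks at most 17 apart, and any two consecutive blocks form a clique. Hence

$$m\sum_{i\in J_l}(z_i-\bar z_l)^2+m^2(\bar z_{l\pm1}-\bar z_l)^2\lesssim E_l.\tag{6}$$

Fix $l_0$ and put $E(R)=\sum_{|l-l_0|\le R}E_l$. Let $\phi=z$ on the blocks with $|l-l_0|\le R+20$. Beyond them, let $\phi$ equal $\bar z_{l_0\pm(R+20)}$ on the respective side. The normal equations give

$$\sum_{i\sim j}(z_j-z_i)(\phi_j-\phi_i)=\sum_{i\sim j}\Delta_{ij}(\phi_j-\phi_i).$$

Sort the ordered pairs by the distance from the block of $i$ to $l_0$.

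- At distance at most $R$, the increments of $\phi$ and $z$ agree.
- At distance greater than $R+40$, the increments of $\phi$ vanish.
- In between, an increment of $\phi$ is zero, an increment of $z$, or $\pm(z_{i'}-\bar z_{l_0\pm(R+20)})$ with $i'$ in a block at distance between $R+4$ and $R+20$. By (6), their squares sum to $O(E(R+40)-E(R))$.

Cauchy–Schwarz and Young's inequality now give

$$E(R)\le C\big(E(R+40)-E(R)\big)+\tfrac12E(R+40)+C'(R+1)m^2D^2.$$

So $E(R)\le\vartheta E(R+40)+C'(R+1)m^2D^2$ for a constant $\vartheta<1$. Since $E(R)$ is bounded, iteration yields $E_{l_0}\lesssim m^2D^2$.

By (6), linear interpolation of the block means provides the required $F$. If $|\Delta_{ij}|\lesssim D$, then (5) and (6) give $|z_i-\bar z_l|\lesssim D$ for $i\in J_l$. This proves the last claim. ∎

**Lemma 6** (Interpolation). *Suppose $\Lambda\le1$ and*

$$|G(s)-G(s')|\le\Lambda\big(|s-s'|+|N^0(s)\triangle N^0(s')|/n\big)\qquad\text{for }|s-s'|\le h/4.$$

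*Then $(G(\theta_i))_i$ is $(C\Lambda,C\log n/n)$-regular.*

*Proof.* By (3), the right side is $O(\Lambda(|s-s'|+\log n/n))$. Interpolate $G$ linearly on a grid of mesh between $\log n/(2n)$ and $\log n/n$. ∎

### Main argument

Put $W_{ij}^0=\frac12(u_i+u_j)^\top(\gamma_j-\gamma_i)$. Then $W_{ij}=W_{ij}^0+\frac12(\beta_j-\beta_i)+U_{ij}$, where

$$U_{ij}=\tfrac12(v_i-u_i+v_j-u_j)^\top(\gamma_j-\gamma_i)+\tfrac12(v_i^\top\varepsilon_j-v_j^\top\varepsilon_i).$$

By Lemma 3 and (E3), Lemma 5 applies to $U$ with $D=\sigma$. Thus, up to an additive constant,

$$\widehat y=\mathsf PW^0+\beta/2+\mathsf PU,\qquad \mathsf PU\text{ is }(C\sigma/h,C\sigma)\text{-regular}.\tag{7}$$

For unit vectors, $u^\top v=1-\frac12\|u-v\|^2$. Therefore

$$\Delta_{ij}:=W^0_{ij}-(\theta_j-\theta_i)=-\frac14\int_{\theta_i}^{\theta_j}\big(\|u_i-\gamma'\|^2+\|u_j-\gamma'\|^2\big)=O(h^3).$$

Let $z=\mathsf P\Delta$. By (5), $z_i=\Phi(\theta_i,N_i)$, where

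$$\Phi(s,A)=\operatorname*{avg}_{j\in A}\Big[z_j+\frac14\int_s^{\theta_j}\big(\|u_A-\gamma'\|^2+\|u_j-\gamma'\|^2\big)\Big].$$

By Lemma 5, the bracket varies by $O(h^3)$ over a window. Together with Lemma 3, this gives

$$|\Phi(s,A)-\Phi(s',A')|\lesssim h^2|s-s'|+h^3|A\triangle A'|/m$$

for windows $A,A'$ at $s$ and $|s-s'|\le h/4$. So $G(s)=\Phi(s,N^0(s))$ satisfies Lemma 6 with $\Lambda=Ch^2$, and $|z_i-G(\theta_i)|\lesssim h^3p_i$.

Combine this with (7) and Lemmas 2 and 4. We obtain $\widehat y_i=\theta_i+F(\theta_i)+e_i$, where $F$ has Lipschitz constant at most $C(h^2+\sigma/h)\le1/2$, and

$$\mathbb E'\frac1n\sum_i|e_i|\lesssim\sigma+h^3p+\frac{pw}h+\frac{\log n}n\lesssim\sigma+hw+\frac{w^2}{h^3}+\frac{\log n}n.$$

A tied or discordant pair has $|\theta_i-\theta_j|\le4\max(|e_i|,|e_j|)$. By (E1), there are $O(\sum_i(n|e_i|+\log n))$ such pairs. Divide by $\binom n2$, take expectations, and add $\mathbb P(\mathcal E^c)=O(1/n)$. ∎

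## B Detailed Proof of Theorem 2

The instances of Section 5 satisfy Assumptions 1 and 2 with an absolute constant $K_*$ that does not depend on $k$. It suffices to prove three lower bounds, for a large absolute constant $C_*$:

- **(a)** order $\sigma$, always;
- **(b)** order $w^2/h^3$, when $w^2/h^3\ge C_*\sigma$;
- **(c)** order $hw$, when $hw\ge C_*(\sigma+w^2/h^3)$.

In (b) and (c), $o(1)$ denotes a quantity tending to zero as $c_*\to0$ and $C_*\to\infty$, with $k$ fixed, uniformly in the other parameters. We define $o_1$ analogously to $O_1$. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $k$. We choose $k$ first, then $c_*$ and $C_*$.

Both $hw$ and $w^2/h^3$ are at most $\sigma\sqrt d$. So in cases (b) and (c) we have $d\to\infty$, and

$$\frac{\log n}n\le\sigma=o(w/h),\qquad \frac{w^2}{h^3}=o(w/h),\qquad p=(1+o(1))\frac w{h^2}.\tag{8}$$

### Preliminary results

Call $i$ *interior* if $t_i\in[1/4,3/4]$. For statements about an interior index, expectations are restricted to this event.

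In both instances, an interval $I\subset[0,1]$ of length at most $6h$ has probability $|I|+o(h)$. By Bernstein's inequality, we may add to $\mathcal E$ the condition that every such interval contains $n|I|+o(m)$ of the $t_j$. By (E2) and (3), $\max_ip_i=o(1)$. Hence, for interior $i$ and $A\in\{N_i,N_i^0\}$,

$$|A|=(2+o(1))m,\qquad \operatorname{avg}_At=t_i+o(h),\qquad \operatorname{Var}_At=(\tfrac13+o(1))h^2.\tag{9}$$

The clean neighborhood of an interior $i$ corresponds to an interval $[t^-,t^+]$, with $t^\pm=t_i\pm h+o(h)$. In this appendix $f$ is the density of $t$, extended to $\mathbb R$ by its formula. Put

$$\Gamma_{ij}=\varepsilon_i^\top\varepsilon_j/w,\qquad \delta_{ij}=-\frac w{2h}(Q_i+Q_j-2\Gamma_{ij}).$$

**Lemma 7** (Boundary sums). *Let $i$ be interior. Let $\varphi$, which may depend on $t_i$, satisfy $|\varphi|\le2$ and $|\varphi'|\le3k/h$ on $[t_i-2h,t_i+2h]$. Let $V_j$ be either $1$ or $\Gamma_{ij}$. Then*

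$$\frac1n\sum_j\chi_{ij}\varphi(t_j)V_j=\mathbb E_{\varepsilon_j}\Big[V_j\Big(\varphi(t_i+h)\int_{t^+}^{t^++\delta_{ij}}f+\varphi(t_i-h)\int_{t^--\delta_{ij}}^{t^-}f\Big)\Big]+o_1(w/h).$$

*Proof.* On $\mathcal E$ we may restrict the sum to $j\ne i$ with $|t_j-t_i|\le2h$. Fix $t_i,\varepsilon_i,\varepsilon_j$ and let $t_j$ vary. Write $\delta=\delta_{ij}$ and $\varrho=\varrho_{ij}$. Let $\varsigma$ be the norm of the first two coordinates of $\varepsilon_i-\varepsilon_j$. Condition (1) becomes

$$\varrho-h\le\frac{2h}{\varrho+h}\,\delta+O(\varsigma).$$

Since $|d\varrho/dt_j|=1+o(1)$, the set where $\chi_{ij}\ne0$ has length $O(|\delta|+\varsigma)$.

Suppose $|\delta|\le h/2$. Then the condition agrees with $\varrho\le h+\delta$ outside a set of length $O(\varsigma+\delta^2/h)$. The latter condition agrees with $t_j\in[t^--\delta,t^++\delta]$ outside a set of length $o(|\delta|)$. Freezing $\varphi$ at $t_i\pm h$ shows that $\int\chi_{ij}\varphi f\,dt_j$ equals the inner parenthesis in the lemma, up to

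$$o(|\delta|)+O(\varsigma+k\delta^2/h).$$

If $|\delta|>h/2$, both quantities are $O(\delta^2/h)$, so the same bound holds.

Every fixed moment norm of $V_j$, $\delta$ and $\varsigma$ is $O(1)$, $O(w/h)$ and $O(\sigma)$, respectively. By (8), the error multiplied by $|V_j|$ has mean $o(w/h)$.

Finally, the restricted summands are i.i.d. given $(t_i,\varepsilon_i)$, and have unconditional second moment $O(w/h)$. Their average differs from its conditional mean by $O_1(\sqrt{w/(hn)})$, which is $o_1(w/h)$ by (8). ∎

**Lemma 8** (Fluctuations cause inversions). *Let $\zeta_i$ be i.i.d. and independent of the $t_j$, with $\mathbb P(\zeta_i\ge1/2)$ and $\mathbb P(\zeta_i\le-1/2)$ at least an absolute constant. Let $\eta,\nu>0$ and $\phi$ be deterministic, with $\nu\to\infty$, $\nu\eta\to0$ and $n\eta/\log n\to\infty$. Suppose that on $\mathcal E$, for interior $i$,*

$$\widehat y_i=F(t_i)+\eta\cos(\nu t_i-\phi)\,\zeta_i+e_i,$$

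*where $F$ is 2-Lipschitz and $\mathbb E'\big[n^{-1}\sum_{i\text{ interior}}|e_i|\big]\le c_2\eta$. If $c_2$ is a sufficiently small absolute constant, then $\mathbb E[1-|\tau|]\gtrsim\eta$.*

*Proof.* Cut $[1/4,3/4]$ into cells of length $\eta/10$. Keep the cells on which the cosine is at least $1/2$ throughout. Their number has order $1/\eta$.

Call a point high if $\zeta_i\ge1/2$ and low if $\zeta_i\le-1/2$. By Chernoff's bound, with probability $1-o(1)$ each half of each kept cell contains at least $c_3n\eta$ points of each kind.

Discard the points with $|e_i|>\eta/10$. By Markov's inequality, with probability at least $1/2-o(1)$, the event $\mathcal E$ holds and at most $20c_2n$ points are discarded. For small $c_2$, at least half of the kept cells then lose at most $c_3n\eta/2$ points each.

In such a cell, every remaining high point has a larger score than every remaining low point, because $\eta/2-\eta/5-\eta/5>0$. High points in the left half are discordant with low points in the right half. Low points in the left half are concordant with high points in the right half. Summing over cells gives at least a constant times $n^2\eta$ pairs of each kind. Hence $1-|\tau|\gtrsim\eta$. ∎

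### Main argument

**(a) The unavoidable term.** Sample uniformly from a unit segment along the first axis, and let $\widehat y$ be the output of any method. With probability at least of order $\sigma$, the first coordinates of $x_1,x_2$ lie in $[1/4,3/4]$ and within $\sigma$ of each other. Both orders of $\theta_1,\theta_2$ then have posterior probability bounded below. Thus

$$\mathbb E\big|\mathbb E[\operatorname{sgn}(\theta_1-\theta_2)\mid x_1,x_2]\big|\le1-c\sigma.$$

The $\theta_i$ are independent given the data. So each term in the expansion of $\tau^2$ that involves two disjoint pairs has mean at most $1-c\sigma$. These make up at least one sixth of the terms when $n\ge4$. Therefore

$$\mathbb E[1-|\tau|]\ge\tfrac12\mathbb E[1-\tau^2]\gtrsim\sigma.$$

**(b) The oscillating density.** On the segment of Section 5.1, $W^0_{ij}=t_j-t_i$. For interior $i$, Lemma 3, (E3) and (9) give

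$$d_i\lambda_i=(\tfrac23+o(1))nh^3,\qquad v_i^\top(\gamma_j-\widehat\mu_i)=t_j-t_i+o(h)\quad(j\in B_i).$$

By (4) and Lemma 2,

$$\beta_i=\frac{3w}{2h^2}\cdot\frac1n\sum_j\chi_{ij}\frac{t_j-t_i}h\,\Gamma_{ij}+o_1(w^2/h^3).$$

Apply Lemma 7 with $\varphi(t)=(t-t_i)/h$ and $V_j=\Gamma_{ij}$. Here $t^\pm=t_i\pm h$, and $f=(1+\frac12\sin\nu t)/Z$ with $Z=1+o(1)$. The inner parenthesis in the lemma equals

$$\int_h^{h+\delta_{ij}}\big(f(t_i+u)-f(t_i-u)\big)\,du=\frac{\cos\nu t_i}{Z\nu}\Big[\cos\nu h-\cos(\nu h-Q_i-Q_j+2\Gamma_{ij})\Big].$$

As $d\to\infty$, $\|\varepsilon_i\|/(\sigma\sqrt d)\to1$ in probability. By rotation invariance and the central limit theorem, the conditional law of $(Q_j,\Gamma_{ij})$ tends to that of independent $N(0,2)$ and $N(0,1)$ variables. Since all moments are bounded,

$$\mathbb E_{\varepsilon_j}\big[\Gamma_{ij}\,e^{\mathrm i(2\Gamma_{ij}-Q_j)}\big]=2\mathrm i\,e^{-3}+o_1(1).$$

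Also $\mathbb E_{\varepsilon_j}\Gamma_{ij}=0$. Using $1/\nu=w/(2h)$, we obtain

$$\frac{\beta_i}2=\eta\cos(\nu t_i)\sin(\nu h-Q_i)+o_1(\eta),\qquad \eta=\frac{3w^2}{4e^3h^3}.$$

By (7), $\widehat y$ has the form required in Lemma 8, with $\zeta_i=\sin(\nu h-Q_i)$. Since $Q_i$ tends to $N(0,2)$, the condition on $\zeta_i$ holds uniformly in the phase $\nu h$. Finally, $\nu\to\infty$, $\nu\eta\asymp w/h^2\to0$ and $n\eta/\log n\ge\eta/\sigma\to\infty$. Lemma 8 proves (b).

**(c) The sine wave.** Use the curve of Section 5.2. Write $g_j=g(t_j)$, and put

$$D=\frac{a^2}{kh},\qquad \eta=\frac{3a^2w}{8h^3}=\frac{3hw}{8k^4}.$$

By (8), $Dp\asymp\eta/k$. We isolate one term of size $\eta$ and show that the other fluctuations are $O_1(\eta/k)$.

*Step 1: the fitted slopes.* Write $u_A=(1+\psi_A,b_A)$ in the plane of the curve, so that $\psi_A=\sqrt{1-b_A^2}-1$. Diagonalizing the $2\times2$ covariance gives

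$$b_A=H\Big(\frac{\operatorname{Cov}_A(t,g)}{\operatorname{Var}_At-\operatorname{Var}_Ag}\Big),\qquad H(x)=\sin(\tfrac12\arctan2x),\qquad H'(x)=1+O(x^2).$$

Let $A$ be any $N_j$ or $N^0(s)$. The empirical law of $t$ on $A$ is within $o(1)$, in Kolmogorov distance, of the uniform law on an interval of length at least $h/2$. Integrating the sine over that interval gives

$$|\operatorname{avg}_Ag|\lesssim a/k,\qquad |\operatorname{Cov}_A(t,g)|\lesssim ah/k,\qquad |b_A|\lesssim a/(kh).\tag{10}$$

If two such sets are windows at the same point, the formula for $b_A$ also gives

$$|b_A-b_{A'}|\lesssim(a/h)\,|A\triangle A'|/m.\tag{11}$$

Write $b_j=b_{N_j}$, $\psi_j=\psi_{N_j}$ and $b_j^0=b_{N_j^0}$.

*Step 2: reduction to one term.* By (10),

$$\Delta_{ij}:=W_{ij}^0-(t_j-t_i)=\tfrac12(\psi_i+\psi_j)(t_j-t_i)+\tfrac12(b_i+b_j)(g_j-g_i)=O(D).$$

Let $z=\mathsf P\Delta$. Equation (5) reads $z_i=\frac12b_ig_i+\Phi(\theta_i,N_i)$, where, with $t$ the abscissa of $\gamma(s)$,

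$$\Phi(s,A)=\operatorname*{avg}_{j\in A}\Big[z_j-\tfrac12\psi_j(t_j-t)-\tfrac12b_j(g_j-g(t))\Big]-\tfrac12\psi_A\operatorname*{avg}_{j\in A}(t_j-t)-\tfrac12b_A\operatorname{avg}_Ag.$$

By Lemma 5, the bracket varies by $O(D)$ over a window. By (10) and (11), each of the last two products changes by $O(D|A\triangle A'|/m)$ when $A$ is replaced by $A'$. Hence

$$\Phi(\theta_i,N_i)=\Phi(\theta_i,N_i^0)+O(Dp_i).$$

The same bounds, with $|g'|\le ak/h$, show that

$$G(s)=\tfrac12b_{N^0(s)}\,g(t)+\Phi(s,N^0(s))$$

satisfies Lemma 6 with $\Lambda=O(a^2/h^2)=o(1)$. By Lemma 4, $\beta_i=O_1(\sigma+w^2/h^3)=o_1(\eta)$. So (7) gives, for a 2-Lipschitz $F$,

$$\widehat y_i=F(t_i)+\tfrac12(b_i-b_i^0)g_i+e_i,\qquad \frac1n\sum_i|e_i|=O_1(\eta/k).\tag{12}$$

*Step 3: the remaining term.* Let $i$ be interior, and write

$$\operatorname{Cov}_A(t,g)=\operatorname*{avg}_{j\in A}[(t_j-t_i)g_j]-\operatorname*{avg}_{j\in A}(t_j-t_i)\cdot\operatorname{avg}_Ag.$$

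Pass from $A=N_i^0$ to $A=N_i$. By (9) and (10), the first average changes by $d_i^{-1}\sum_j\chi_{ij}(t_j-t_i)g_j+O(ahp_i/k)$. The product changes by $O(ahp_i/k)$. The denominator in the formula for $b_A$ is $(\frac13+o(1))h^2$ and changes by a relative amount $O(p_i)$. Therefore

$$b_i-b_i^0=\frac3{2nh^3}\sum_j\chi_{ij}(t_j-t_i)g_j+O\Big(\frac{ap_i}{kh}\Big).$$

Apply Lemma 7 with $V_j=1$ and $\varphi(t)=(t-t_i)\sin(\omega t)/h$. We have $f=1$ and $\mathbb E_{\varepsilon_j}\delta_{ij}=-wQ_i/(2h)$. Since $\sin k=1$,

$$\varphi(t_i+h)+\varphi(t_i-h)=2\cos\omega t_i.$$

Thus $n^{-1}\sum_j\chi_{ij}(t_j-t_i)g_j=-awQ_i\cos\omega t_i+o_1(aw)$, and

$$\tfrac12(b_i-b_i^0)g_i=-\eta\sin(2\omega t_i)\,Q_i+O_1(\eta/k).$$

Insert this into (12), and fix $k$ so large that the mean error is at most $c_2\eta$. Lemma 8 applies with $\nu=2\omega$, $\phi=\pi/2$ and $\zeta_i=-Q_i$, because $\nu\to\infty$, $\nu\eta\lesssim w\to0$ and $n\eta/\log n\ge\eta/\sigma\to\infty$. This proves (c). ∎

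## C Remaining Proof: Theorem 3

For large $d$ we have $\log n\le d$ and $d=o(n\sigma)$.

**Upper bound.** If $\alpha>1/4$, then $w$ is a negative power of $d$. So $h=w^{1/4}$ satisfies Assumption 3 for large $d$. Theorem 1 gives error $O(\sigma+w^{5/4})$, and $w^{5/4}=\sigma^{5/2}d^{5/8}$.

For the lower bounds, put

$$r_0^2=2d\sigma^2+c_*^{-1}\sigma^2\big(\sqrt{d\log n}+\log n\big).$$

For $r\ge r_0$, let $h=\sqrt{r^2-2d\sigma^2}$. There are three cases.

**Case 1: $r\ge r_0$ and $h\le c_*$.** Since $h\ge\sigma$, Assumption 3 holds with constant $c_*$ for large $d$. Theorem 2 gives error at least of order

$$\sigma+hw+w^2/h^3\ge\sigma+w^{5/4}.$$

If $\alpha\le1/4$, then $w\ge1$ and this case is empty.

**Case 2: $r\ge r_0$ and $h>c_*$.** Sample uniformly from a circular arc of radius $c_*/8$ and angle $3\pi/2$, with Gaussian noise. This instance is in the class for large $K$.

The proof of (E2) uses only the noise assumption and $r\ge r_0$. All $\varrho_{ij}$ are below $h/4$, so the graph is complete with high probability. STAGE then returns $\widehat y_i=v^\top x_i$ up to a constant, where $v$ is the top principal direction of the whole sample.

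Since $n\ge d$, with high probability $n^{-1}\sum_i(v^\top\varepsilon_i)^2=O(\sigma^2)$, while the sample variance of $v^\top x_i$ is bounded below. Let $\vartheta_i\in[0,3\pi/2]$ be the angle of $\gamma_i$. For all but $o(n)$ indices,

$$\widehat y_i=A\cos(\vartheta_i-\phi)+\text{const}+O(\sqrt\sigma),\qquad A\gtrsim1.$$

The cosine has an extremum in $[\pi/4,5\pi/4]$. It is monotone in opposite directions on the two adjacent intervals of length $\pi/4$. So a constant fraction of the pairs is concordant and a constant fraction is discordant. The loss is at least a constant.

**Case 3: $r<r_0$.** Fix $\epsilon\in(0,1)$. Sample uniformly from a unit segment along the first axis, with noise

$$\varepsilon_i=\sigma\Big(1+MI_i\sqrt{\frac{\log n}d}\Big)Z_i.$$

Here $Z_i\sim N(0,I_d)$ and $I_i\sim\operatorname{Bernoulli}(d^{-\epsilon})$ are independent, and $M$ is a large absolute constant. For large $d$ the factor in parentheses is at most 2, and

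$$\big|\|\varepsilon_i\|-\sigma\sqrt d\big|\le2\sigma\big|\|Z_i\|-\sqrt d\big|+M\sigma I_i\sqrt{\log n}.$$

Since $\|I_i\sqrt{\log n}\|_{\psi_2}^2=\log n/\log(1+d^\epsilon)=O(\alpha'/\epsilon)$, Assumption 2 holds for $K\ge K_0(\epsilon,\alpha')$.

Apply concentration of Gaussian norms and inner products to coordinates $2,\dots,d$. With high probability, whenever $I_i=1$ and $j\ne i$,

$$\|x_i-x_j\|^2\ge2d\sigma^2+(2M-C)\,w\sqrt{\log n}>r_0^2.$$

All points with $I_i=1$ are therefore isolated and receive score zero.

With high probability, each outer third of the segment contains at least $nd^{-\epsilon}/4$ of these points, and the middle third contains at least $n/4$ sample points. A middle point makes opposite contributions to $\tau$, or two zero contributions, when paired with an isolated point on its left and with one on its right. Hence the expected loss is at least of order $d^{-\epsilon}$.

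Cases 2 and 3 prove (ii). For (i), use all three cases with $\epsilon=\min\{\alpha,\frac52(\alpha-\frac14),\frac12\}$, so that $d^{-\epsilon}\gtrsim\sigma+w^{5/4}$. ∎
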